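# When Is Persuasion Pure? A Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can a sender who observes an $L$-dimensional state persuade receivers with an $M$-dimensional action without randomizing? Malamud and Schrimpf (2021) state that she always can if the prior has a density. We show that this fails for every $L$ and $M$, and we find the threshold that governs the question. If $L>M$, then for generic twice continuously differentiable preferences every optimal design is pure and there is at most one, simultaneously for all priors with a density. If $L\le M$, randomization is necessary for an open set of preferences. When $L\ge 2M$, the positive result holds in every smoothness class. The argument rests on a dimension reduction for non-linear receivers: optimal actions and their Lagrange multipliers lie on boundedly many $M$-dimensional Lipschitz manifolds.

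**Keywords:** Bayesian Persuasion, Information Design, Purification, Genericity
**JEL:** C61, D82, D83

## 1 Introduction

A rating agency, a bank supervisor, or a school can publish a formula that turns data into a grade. Committing to a lottery over grades is harder, since an outsider cannot tell from one grade whether the lottery was run honestly. It therefore matters when the best disclosure rule is *pure*, that is, a function of the state.

The main theorem of Malamud and Schrimpf (2021, Theorem 1; henceforth MS) addresses this question for receivers whose behavior is described by a non-linear first-order condition. It asserts that a pure optimal policy exists whenever the prior has a density. It also gives necessary conditions for optimality, and MS ask whether these are sufficient. The existence proof extracts a strongly convergent subsequence from a bounded sequence of policies. Such a subsequence need not exist, and we show that the assertion is false in every pair of dimensions.

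We obtain three results in its place. *First,* purity is decided by a comparison of dimensions. For generic $C^2$ preferences, optimal designs are pure for all priors with a density if and only if the state has more dimensions than the action. On the positive side, the conclusion is stronger than the one in MS: the optimum is unique, so every design that randomizes over actions is strictly worse. No separability, twist, or curvature condition is imposed on the sender.

*Second,* dimension reduction does not require linear receivers. MS bound the dimension of the set of recommended actions when actions are posterior moments. In general, the object to study is the set of pairs of an action and its multiplier. This subset of $\mathbb R^{2M}$ has dimension at most $M$, with bounds independent of the prior. As a result, $N$ signals lose at most $O(N^{-2/M})$.

*Third,* the conditions of MS are not sufficient for optimality. They become sufficient once a test on single states is replaced by a test on beliefs with $M+1$ atoms.

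The reason for the threshold is a count. To precision $\delta^2$, the shadow prices of an optimal design are described by about $\delta^{-M}$ points. A sender who randomizes on a set of positive volume must be indifferent throughout that set. A small $C^2$ change in her utility can disturb this indifference independently in almost $\delta^{-L}$ places. When $L>M$, prices cannot adjust to all of these disturbances.

Section 2 discusses related work and Section 3 sets up the model. Section 4 states the main theorem, and Section 5 describes the optimal information manifold. Section 6 gives applications and Section 7 concludes. Proofs are in the Appendix.

## 2 Literature Review

We use the persuasion framework of Kamenica and Gentzkow (2011) in the form studied by MS. Rayo and Segal (2010) suggested that a continuum of states should make randomization unnecessary. The results we know in this direction require special structure. Arieli et al. (2023) treat a one-dimensional posterior mean. Zeng (2023) derandomizes persuasion mechanisms under structural conditions on payoffs. Kramkov and Xu (2022) and Kramkov and Sîrbu (2024) prove existence and uniqueness of optimal maps when the action is the posterior mean and the objective is a non-degenerate quadratic form. Dworczak and Kolotilin (2024) and Wang (2026) study convex partitions and extreme points in multi-dimensional moment persuasion.

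The closest work on non-linear receivers is Kolotilin, Corrao, and Wolitzky (2025), who develop duality and complementary slackness for $L=M=1$. As we recall, they also observe that an atomless prior can call for randomization, and we claim no novelty for that case. Smolin and Yamashita (2022) use multipliers on first-order conditions to certify optimality in games. Our Theorem 2 is a version of these duality results and of that in Dworczak and Kolotilin (2024). Its proof uses the perturbation of Kramkov and Xu (2022), as adapted by MS. The main contribution here is Theorem 1, supported by Theorem 3.

In optimal transport, the optimal plan for *fixed* marginals is unique for generic costs; see McCann and Rifford (2016), who credit Mañé and Levin. That argument gives neither purity nor a single generic set for all marginals. Our Lipschitz parametrization uses the change of variables of Minty (1962), applied to transport by McCann, Pass, and Warren (2012). Our counting argument follows the entropy approach to superpositions of functions due to Vitushkin and to Kolmogorov and Tikhomirov (1959). The smooth case combines a multijet dimension count with a bound on normal bundles that goes back to Federer (1959).

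## 3 Model

The state $\omega$ lies in a non-empty open set $\Omega\subset\mathbb R^L$, possibly unbounded, and has prior $\mu_0$. Receivers holding a belief $\mu$ take the action $a(\mu)\in\mathbb R^M$ that solves $\int G(a,\omega)\,d\mu(\omega)=0$. The sender obtains $W(a,\omega)$. We write $|E|$ for the Lebesgue measure of a set $E$.

**Assumption 1.** The maps $W:\mathbb R^M\times\Omega\to\mathbb R$ and $G:\mathbb R^M\times\Omega\to\mathbb R^M$ are $C^2$. For some $\varepsilon>0$, we have $-v^\top D_aG(a,\omega)v\ge\varepsilon\|v\|^2$ for all $a,\omega,v$.

This asks for more smoothness than MS and omits their growth conditions. We call $(W,G)$ an *environment*. For $r\in\{2,3,\dots,\infty\}$, let $\mathcal E^r$ be the set of $C^r$ environments, with the topology of uniform convergence of each derivative of order at most $r$. It is an open subset of a completely metrizable space, hence a Baire space. A property is *generic* if it holds outside a countable union of nowhere dense sets.

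**Definition 1.** A *design* is a joint law $\gamma$ of $(a,\omega)$ with $\omega$-marginal $\mu_0$, under which $W$ is integrable and the conditional laws $\mu_a$ of the state are *obedient*:
$$\int G(a,\omega)\,d\mu_a(\omega)=0\quad\text{for almost every }a.$$
A design is *optimal* if it maximizes $\int W\,d\gamma$. It is *pure* if $a$ is almost surely a Borel function of $\omega$.

Signals that induce the same joint law of action and state are thus identified.

Suppose the prior is supported in a compact set $K\subset\Omega$. By Assumption 1, $a(\mu)$ is unique and weakly continuous in $\mu\in\Delta(K)$, and $\|a(\mu)\|\le\varepsilon^{-1}\max_K\|G(0,\cdot)\|$. Obedience says that $\int f(a)^\top G\,d\gamma=0$ for all continuous $f$. The designs therefore form a weakly compact set, and an optimal design exists.

## 4 Pure Optimal Policies

Smoothness and a well-behaved density do not guarantee a pure optimum in any dimension.

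**Proposition 1 (Pure optimal policies need not exist).** *For all $L,M\ge1$, there is a $C^\infty$ environment on $\Omega=\mathbb R^L$, and a prior that is a mixture of two Gaussians, such that optimal designs exist and none is pure. The example satisfies Assumptions 1 and 2 of MS.*

A general theorem must therefore exclude some environments. We look for a property of preferences alone.

**Definition 2.** An environment is *purifying* if, for every prior with a Lebesgue density on $\Omega$, there is at most one optimal design and any optimal design is pure.

In a purifying environment, each compactly supported density has exactly one optimal design, and it is pure. The same holds for any other density at which the maximum is attained. The following is our main result.

**Theorem 1 (The purification threshold).** *Let $r\in\{2,3,\dots,\infty\}$.*

1. *If $2L>rM$, a generic environment in $\mathcal E^r$ is purifying. Moreover:*
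   - *for each fixed $G$, the environment $(W,G)$ is purifying for generic $W\in C^r$;*
   - *there is a random function $H$, whose $C^r$ norm is below any prescribed positive bound, such that for every $(W,G)\in\mathcal E^r$ the environment $(W+H,G)$ is purifying with probability one.*
2. *If $L\ge2M$, a generic environment in $\mathcal E^r$ is purifying for every $r$.*
3. *If $L\le M$, there are a prior with a bounded, compactly supported density and a $C^2$-neighborhood of a $C^\infty$ environment on which the optimal design is unique and is not pure.*

*In particular, a generic environment in $\mathcal E^2$ is purifying if and only if $L>M$.*

The statement about $H$ says that the property is also prevalent in the sense of Hunt, Sauer, and Yorke (1992). The positive result thus holds for both the topological and the probabilistic meaning of "typical."

In part 3, a scarce group of states is matched one-to-one with states from an abundant group. Each scarce state has a strictly preferred partner but needs only about half of that partner's mass. The other half is revealed, so the partner state receives a random signal.

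## 5 Optimal Information Manifold

In this section, the prior is any probability measure on a compact set $K\subset\Omega$. For $z=(a,x)\in\mathbb R^{2M}$, define the Lagrangian
$$\Phi(z,\omega)=W(a,\omega)-x^\top G(a,\omega).$$
The information transport cost of MS is $c=W(a_*(\omega),\omega)-\Phi(z,\omega)$, where $a_*(\omega)=a(\delta_\omega)$. Following MS, we attach to a belief $\mu$ the multiplier
$$x(\mu)^\top=\int D_aW(a(\mu),\omega)\,d\mu\ \Big(\int D_aG(a(\mu),\omega)\,d\mu\Big)^{-1}.$$
Put $z(\mu)=(a(\mu),x(\mu))$ and $\bar W(\mu)=\int W(a(\mu),\omega)\,d\mu$. These definitions make sense for any non-zero finite measure on $K$, and they give
$$\int D_z\Phi(z(\mu),\omega)\,d\mu=0,\qquad \bar W(\mu)=\int\Phi(a(\mu),x,\omega)\,d\mu\quad\text{for every }x.\tag{1}$$
For a non-empty compact set $Z\subset\mathbb R^{2M}$, define the price function $p_Z(\omega)=\max_{z\in Z}\Phi(z,\omega)$.

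**Definition 3.** The *lifted information manifold* $\Sigma$ of a design is the support of the law of $z(\mu_a)$.

**Theorem 2 (Necessary and sufficient conditions).** *A design $\gamma$ is optimal if and only if both of the following hold:*

- *(Projection) $\Phi(z(\mu_a),\omega)=p_\Sigma(\omega)$ for $\gamma$-almost every $(a,\omega)$.*
- *(Maximality) $\bar W(\mu)\le\int p_\Sigma\,d\mu$ for every belief $\mu$ supported on at most $M+1$ points of $\operatorname{supp}\mu_0$.*

The conditions of MS are Projection and the one-point case of Maximality. To see that they do not suffice, let $L=M=1$ and $G=\omega-a$, and let the prior be uniform on $\{1<|\omega|<2\}$. Take a smooth $W(a)$ with $W(a)=a^2$ for $|a|\ge1$ and $W(0)=10$. Full revelation has $c=(a-\omega)^2$ and satisfies both conditions of MS, yet revealing nothing is better.

**Theorem 3 (Dimension reduction for non-linear receivers).** *For every optimal design, $\Sigma$ lies in at most $C$ Lipschitz graphs of dimension $M$. For each $\delta\in(0,1]$, it can be covered by $C\delta^{-M}$ balls of radius $\delta$. For almost every $a$ and every $z'\in\Sigma$,*
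$$0\le\int\big(p_\Sigma(\omega)-\Phi(z',\omega)\big)\,d\mu_a(\omega)\le C\|z'-z(\mu_a)\|^2.\tag{2}$$
*The constant $C$ depends only on $M$, on $\varepsilon$, on a closed ball $A$ containing $a(\mu)$ for all $\mu\in\Delta(K)$, and on bounds for $W$, $G$, and their first two derivatives in $a$ on $A\times K$.*

## 6 Applications

**Ratings.** Suppose a product has $L$ attributes and the market responds with a single number, such as a price. Then $M=1$, and Theorem 1 gives a complete answer in every smoothness class. With one attribute, random ratings can be robustly necessary. With two or more, the optimal rating is generically a deterministic score. For $n$ receivers who each choose $m$ variables, the threshold in $\mathcal E^2$ is $L>nm$.

**Coarse communication.** MS approximate the optimum by designs with finitely many signals. We obtain a rate for the value and, in purifying environments, the strong convergence that their argument needs.

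**Corollary 1 (Finitely many signals).** *Let the prior be supported in $K$.*

1. *Some design with at most $N$ signals is within $CN^{-2/M}$ of the optimal value, where $C$ depends only on the quantities listed in Theorem 3.*
2. *If the environment is purifying and the prior has a density, then any sequence of pure designs whose payoffs tend to the optimal value converges in $L^1(\mu_0)$ to the optimal policy.*

## 7 Conclusion

A density alone does not remove the need to randomize. For generic $C^2$ preferences, one extra dimension of the state does, and this is best possible. Two questions remain outside our results. We do not know whether purification is generic in $\mathcal E^r$ when $M<L<2M$ and $r\ge2L/M$. Also, our perturbations make the sender's utility depend on the state, so Theorem 1 does not address genericity within the class of state-independent utilities.

# Appendix

## A Proofs of Theorems 2 and 3

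Let $X\subset\mathbb R^M$ be the closed ball about the origin of radius $\varepsilon^{-1}\max_{A\times K}\|D_aW\|$. It contains every $x(\mu)$. In this section, constants depend only on the quantities in Theorem 3.

**Lemma 1.** *Let $\mu$ be a measure on $K$ with mass in $[1/2,2]$. Let $z=(a,x)\in A\times X$ and $t=\|\int D_z\Phi(z,\omega)\,d\mu\|$. Then $|\bar W(\mu)-\int\Phi(z,\omega)\,d\mu|\le Ct^2$.*

**Proof.** We have $\|\int G(a,\omega)\,d\mu\|\le t$, so monotonicity gives $\|a(\mu)-a\|\le2t/\varepsilon$. By (1), $\bar W(\mu)$ is the value at $a(\mu)$ of the function $b\mapsto\int\Phi(b,x,\omega)\,d\mu$. Its gradient at $a$ has norm at most $t$, and its Hessian is bounded. Taylor's formula gives the claim. Q.E.D.

**Proof of Theorem 2.** *Sufficiency.* For fixed $a$, the beliefs on $\operatorname{supp}\mu_0$ with $a(\mu)=a$ form a compact convex set defined by $M$ linear constraints. Its extreme points have at most $M+1$ atoms, and $\bar W$ is linear and continuous on it. Maximality therefore extends to all beliefs on $\operatorname{supp}\mu_0$, so every design pays at most $\int p_\Sigma\,d\mu_0$. By Projection and (1), $\gamma$ attains this bound.

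*Necessity.* Let $\gamma$ be optimal, and let $\Gamma$ be the compact support of the law of $(z(\mu_a),\omega)$. Take a bounded $u(a,\omega)\ge0$ with $\int u\,d\gamma=1$, and let $\nu$ be the $\omega$-marginal of $u\gamma$. For small $t>0$, remove the mass $tu\gamma$ and send it a new signal.

The old signal $a$ now carries the measure $(1-tu(a,\cdot))\mu_a$. By (1) and Lemma 1, it pays $\int\Phi(z(\mu_a),\omega)(1-tu)\,d\mu_a+O(t^2)$, uniformly in $a$. The new signal pays $t\bar W(\nu)$. Optimality yields $\bar W(\nu)\le\int\Phi\,u\,d\gamma$.

Probability measures with bounded density with respect to the law of $(z(\mu_a),\omega)$ are weakly dense in $\Delta(\Gamma)$. By continuity and homogeneity,
$$\bar W(\rho_\Omega)\le\int\Phi\,d\rho\quad\text{for every non-zero finite measure }\rho\text{ on }\Gamma,\tag{3}$$
where $\rho_\Omega$ is the $\omega$-marginal. Since $\Gamma$ projects onto $\operatorname{supp}\mu_0$ and $\Phi\le p_\Sigma$ on $\Gamma$, Maximality follows.

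Call a belief $\mu$ *regular* if $\{z(\mu)\}\times\operatorname{supp}\mu\subset\Gamma$. Almost every $\mu_a$ is regular, so the points $z(\mu)$ with $\mu$ regular are dense in $\Sigma$. Fix a regular $\mu$ and $(z_1,\omega_1)\in\Gamma$. Apply (3) to $\rho=\delta_{z(\mu)}\otimes\mu+t\delta_{(z_1,\omega_1)}$. By Lemma 1,
$$\bar W(\mu)+t\Phi(z(\mu),\omega_1)+O(t^2)\le\bar W(\mu)+t\Phi(z_1,\omega_1).$$
Hence $\Phi(z(\mu),\omega_1)\le\Phi(z_1,\omega_1)$. By density, $\Phi=p_\Sigma$ on all of $\Gamma$. Q.E.D.

**Proof of Theorem 3.** Let $\mu$ be regular, $z=z(\mu)=(a,x)$, and $z'=(a+h,x+y)\in\Sigma$. On $\operatorname{supp}\mu$ we have $p_\Sigma=\Phi(z,\cdot)$. Thus (2) follows from (1) and Taylor's formula.

Put $J(\mu)=-\int D_aG(a,\omega)\,d\mu$. The left inequality in (2) gives
$$0\ge\int\big(\Phi(a+h,x,\omega)-\Phi(a,x,\omega)\big)d\mu-y^\top\!\int G(a+h,\omega)\,d\mu\ \ge\ y^\top J(\mu)h-C_0\|h\|^2$$
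for a constant $C_0>0$. Here we used (1) and the boundedness of $y$.

The matrices $J(\mu)$ are bounded. Divide the regular beliefs into a bounded number of classes, so that within each class these matrices differ by at most $\varepsilon/2$ in operator norm. Fix a class and one of its matrices $J_0$. If $z$ and $z'$ both come from this class, then
$$y^\top J_0h\le C_0\|h\|^2+\tfrac\varepsilon2\|y\|\|h\|,\qquad \|J_0^\top y\|\ge\varepsilon\|y\|.$$
Set $\lambda=1/(4C_0)$ and $\pi(a,x)=a-\lambda J_0^\top x$. Then
$$\|\pi(z')-\pi(z)\|^2\ge\tfrac12\|h\|^2-\lambda\varepsilon\|y\|\|h\|+\lambda^2\varepsilon^2\|y\|^2\ge\tfrac16\|h\|^2+\tfrac14\lambda^2\varepsilon^2\|y\|^2.$$
So the linear map $\pi:\mathbb R^{2M}\to\mathbb R^M$ has a Lipschitz inverse on the closure of the set of points $z(\mu)$ from this class. That closure is therefore a Lipschitz graph over a bounded subset of $(\ker\pi)^\perp$. These closures cover $\Sigma$, which proves the remaining claims. Q.E.D.

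## B A Countable Family of Exceptional Sets

Fix increasing compact sets $K_n$ whose interiors exhaust $\Omega$. An *index* $\iota=(K,U_1,U_2,\eta)$ consists of one of these sets, two disjoint closed balls in $\mathbb R^M$ with rational centers and radii, and a rational $\eta>0$. There are countably many indices.

Let $\mathcal N_\iota$ be the set of environments for which some prior on $K$ has an optimal design $\gamma$ with the following property: there is a Borel set $E\subset K$ with $|E|\ge\eta$ and
$$\gamma(U_i\times B)\ge\eta|B|\quad\text{for all Borel }B\subset E\text{ and }i=1,2.\tag{4}$$

**Lemma 2.** *An environment that belongs to no $\mathcal N_\iota$ is purifying.*

**Proof.** It suffices to prove purity. Indeed, the average of two optimal designs is optimal, and the average of two distinct pure designs is not pure.

Let $\gamma$ be optimal for a density supported in some $K_n$. If $\gamma$ is not pure, there are disjoint rational balls $U_1,U_2$ that both have positive probability conditional on $\omega$, for a set of states of positive prior measure. The densities of the two measures $\gamma(U_i\times\cdot)$ are then positive on a common set of positive Lebesgue measure. This gives (4) for some $\eta$, a contradiction.

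Now let the density be arbitrary. For a given $a$, let $Y=G(a,\cdot)$, and let $V_a$ be the linear span of the support of its law under $\mu_a$. Since $Y$ has mean zero, $\int(\theta^\top Y)^+d\mu_a>0$ for every unit vector $\theta\in V_a$. Let $A_n$ be the set of $a$ such that $\mu_a(K_n)>0$ and $\int_{K_n}(\theta^\top Y)^+d\mu_a>0$ for all such $\theta$. By compactness of the unit sphere, $A_n$ increases to a set of full measure.

For $a\in A_n$, the function $\theta\mapsto\int_{K_n}e^{\theta^\top Y}d\mu_a$ is strictly convex and coercive on $V_a$. Its unique minimizer $\theta(a)$ is measurable in $a$ and satisfies $\int_{K_n}Ye^{\theta(a)^\top Y}d\mu_a=0$. Define
$$u_n(a,\omega)=\mathbf 1_{A_n\times K_n}(a,\omega)\,\frac{e^{\theta(a)^\top G(a,\omega)}}{\max_{K_n}e^{\theta(a)^\top G(a,\cdot)}}\in[0,1].$$
Both $u_n\gamma$ and $(1-u_n)\gamma$ are obedient. For large $n$, the measure $u_n\gamma$ is non-zero. After normalization it is optimal for its own marginal, since otherwise we could replace it and improve on $\gamma$. By the first case it is pure.

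Since $u_n>0$ on $A_n\times K_n$, the restriction of $\gamma$ to this set is concentrated on the graph of a function of $\omega$. These sets increase to full measure, so $\gamma$ is pure. Q.E.D.

## C Proof of Theorem 1, Part 1

Fix an index $\iota$ and an environment $(W,G)$. Call $(W',G')$ *nearby* if $\|W'-W\|_{C^2}\le3$ and $\|G'-G\|_{C^2}\le\varepsilon/2$. The balls $A$ and $X$ and the constant in Theorem 3 can be chosen uniformly over nearby environments, with $A\supset U_1\cup U_2$. Constants below may depend on $\iota$ but not on $\delta$.

*Step 1: Randomization has a short description.* For small $\delta>0$, fix a $\delta^2$-net $Y_i$ of $U_i\times X$ with at most $C\delta^{-4M}$ points. Suppose that a nearby environment, with price functions $p'$, belongs to $\mathcal N_\iota$. We claim that there are non-empty sets $Z_i\subset Y_i$, each with at most $C_1\delta^{-M}$ points, such that
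$$\big|\{\omega\in K:\ |p'_{Z_1}-p'_{Z_2}|\le C_1\delta^2\}\big|\ge\eta/2.\tag{5}$$

Take $\gamma$ and $E$ as in (4). By Theorem 3, the non-empty set $\Sigma\cap(U_i\times X)$ contains a $\delta$-net $S_i$ with at most $C\delta^{-M}$ points. We have $p'_{S_i}\le p'_\Sigma$. By (4) and (2),
$$\eta\int_E(p'_\Sigma-p'_{S_i})\,d\omega\le\int_{U_i\times K}(p'_\Sigma-p'_{S_i})\,d\gamma\le C\delta^2.$$
Move each point of $S_i$ to a nearest point of $Y_i$, and call the resulting set $Z_i$. This changes the price function by at most $C\delta^2$ on $K$. Thus $\int_E|p'_{Z_1}-p'_{Z_2}|\,d\omega\le C\delta^2$, and Markov's inequality gives (5).

The number of possible pairs $(Z_1,Z_2)$ is at most
$$\exp\big(C\delta^{-M}\log(1/\delta)\big).\tag{6}$$

*Step 2: A random perturbation defeats every short description.* Since $2L>rM$, we can choose $\alpha$ and $\beta$ with
$$\beta>M/L,\qquad r\beta<\alpha<2.$$
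Put $\ell=\delta^\beta$. Consider the cubes $Q=\omega_Q+[0,\ell)^L$ of the grid of side $\ell$ that meet $K$. Their total volume is at most a constant $V$ depending only on $K$. Fix $\psi\in C_c^\infty((0,1)^L)$ that equals one outside a subset of the unit cube of measure at most $\eta/(8V)$. With independent $\theta_Q$ uniform on $[0,1]$, set
$$\xi(\omega)=\delta^\alpha\sum_Q\theta_Q\,\psi\big((\omega-\omega_Q)/\ell\big).$$
The summands have disjoint supports, so $\|\xi\|_{C^r}\le C\delta^{\alpha-r\beta}\to0$.

For any Borel function $F$ on $K$, the variables
$$T_Q=\big|\{\omega\in Q\cap K:\ |\xi+F|\le2C_1\delta^2\}\big|$$
are independent and take values in $[0,\ell^L]$. By Fubini's theorem,
$$\mathbb E\,T_Q\le\ell^L\big(\eta/(8V)+4C_1\delta^{2-\alpha}\big).$$
Hence $\sum_Q\mathbb E\,T_Q\le\eta/4$ for small $\delta$, whatever $F$ is. There are at most $V\ell^{-L}$ cubes, so Hoeffding's inequality gives
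$$\mathbb P\Big(\sum_QT_Q\ge\eta/2\Big)\le\exp\big(-\eta^2\delta^{-\beta L}/(8V)\big).$$
Apply this to each $F=p_{Z_1}-p_{Z_2}$, computed in the environment $(W,G)$. Since $\beta L>M$, a union bound over (6) shows that, with probability tending to one,
$$\big|\{\omega\in K:\ |\xi+p_{Z_1}-p_{Z_2}|\le2C_1\delta^2\}\big|<\eta/2\quad\text{for all pairs }(Z_1,Z_2).\tag{7}$$

*Step 3: Genericity.* Fix $\chi\in C_c^\infty(\mathbb R^M)$ equal to one on $U_1$ and zero on $U_2$. Replacing $W$ by $W+\chi(a)\xi(\omega)$ adds exactly $\xi$ to $p_{Z_1}-p_{Z_2}$. If (7) holds, then (5) fails for $(W+\chi\xi,G)$ and for all environments sufficiently close to it. So these environments lie outside $\mathcal N_\iota$.

Since $\|\chi\xi\|_{C^r}\to0$, the set $\mathcal N_\iota$ is nowhere dense, both in $\mathcal E^r$ and in each slice with $G$ fixed. Lemma 2 gives the two genericity claims.

*Step 4: The almost sure statement.* The law of $\chi\xi$ depends on $\iota$ and $\delta$ but not on the environment. List the indices as $\iota_1,\iota_2,\dots$, with each appearing infinitely often. Let $H_k$ be independent perturbations of the above form for $(\iota_k,\delta_k)$. Choose $\delta_k\to0$ so fast that $\sum_k\|H_k\|_{C^r}$ is surely below both one and the prescribed bound. Put $H=\sum_kH_k$.

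Fix $(W,G)$ and $\iota$, and take $k$ with $\iota_k=\iota$. Condition on all $H_j$ with $j\ne k$, and apply Step 2 to the price functions of $(W+H-H_k,G)$. Since $(W+H,G)$ is always nearby, Step 1 shows that $\{(W+H,G)\in\mathcal N_\iota\}$ is contained in the event that (7) fails at step $k$. The probability of this event tends to zero along such $k$. A countable union over $\iota$ and Lemma 2 finish the proof. Q.E.D.

## D Proof of Theorem 1, Part 2

We use the following facts about semialgebraic sets (van den Dries, 1998, Chapters 2–4 and 7).

- Projections of semialgebraic sets are semialgebraic and have no larger dimension. Dimension agrees with Hausdorff dimension, and infinite sets have dimension at least one.
- For a projection, the base points whose fiber has dimension $j$ form a semialgebraic set $B_j$. If $B_j$ is non-empty, the part of the set above it has dimension $\dim B_j+j$.
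- A semialgebraic set with finite fibers is a finite union of graphs of $C^1$ maps defined on $C^1$ submanifolds of the base.

Let $\mathcal P$ be the vector space of polynomial pairs $(W,G)$ of degree at most $d$, where $d\ge16M$. No monotonicity is imposed on its elements.

**Lemma 3.** *Suppose $L\ge2M$. For all $(W,G)\in\mathcal P$ outside a semialgebraic set of lower dimension, the set $\{p_{\Sigma_1}=p_{\Sigma_2}\}$ is Lebesgue-null whenever $\Sigma_1,\Sigma_2\subset\mathbb R^{2M}$ are non-empty compact sets with disjoint projections on the action coordinates.*

**Proof.** For $z=(a,x)$ and $z'=(a',x')$ with $a\ne a'$, and for $w\in\mathbb R^{2M}$, consider the $L+1+2M$ equations
$$\Phi(z,\omega)=\Phi(z',\omega),\qquad D_\omega\Phi(z,\omega)=D_\omega\Phi(z',\omega),\qquad D_z\Phi(z,\omega)=w.\tag{8}$$
For a unit vector $v\in\mathbb R^{2M}$, let $T(z,v)$ be the set of $\omega$ for which (8) holds with some $z'$ and some $w=tv$, $t\in\mathbb R$. Let $T_0$ be the set of $\omega$ for which (8) holds with $w=0$ and some $z,z'$.

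*Step 1: For generic polynomials, every $T(z,v)$ is finite and $\dim T_0\le2M-1$.* Put $n=4M$. Consider the tuples
$$\big((W,G),\ z,\ v,\ (\omega_j,z'_j,t_j)_{j=1}^n\big)$$
with distinct $\omega_j$ and $a'_j\ne a$, such that (8) holds for each $j$ with $w=t_jv$. The variables other than $(W,G)$ range over a set of dimension $4M-1+n(L+2M+1)$.

When these variables are fixed, the $n(L+2M+1)$ equations are affine in $(W,G)$, and their linear part is onto. To see this, note that polynomials of degree $d\ge4n$ can take arbitrary values and first derivatives at the $2n$ distinct points $(a,\omega_j)$ and $(a'_j,\omega_j)$. Prescribe zeros at the points $(a'_j,\omega_j)$. At $(a,\omega_j)$, the value of $G$ sets $D_x\Phi$, and the value and gradient of $W$ then set $\Phi$, $D_\omega\Phi$, and $D_a\Phi$.

The set of tuples therefore has dimension $\dim\mathcal P+4M-1$. Outside a lower-dimensional subset of $\mathcal P$, its fiber over $(W,G)$ has dimension at most $4M-1$. If some $T(z,v)$ were infinite, the $n$-tuples of its distinct points would force this fiber to have dimension at least $n=4M$. So every $T(z,v)$ is finite.

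The same count for a single copy of (8), with $w=0$ and variables $(z,z',\omega)$, gives generic fiber dimension at most $(4M+L)-(L+1+2M)=2M-1$. This bounds $\dim T_0$.

*Step 2: The normals to $\Sigma_1$ form a small set.* For $k\in\mathbb N$, let
$$N_k=\{(z,w):\ z\in\Sigma_1,\ w^\top(\tilde z-z)\le k\|\tilde z-z\|^2\text{ for all }\tilde z\in\Sigma_1\}.$$
The difference $(\Delta z,\Delta w)$ of two elements of $N_k$ satisfies $\Delta w^\top\Delta z\ge-2k\|\Delta z\|^2$. Hence $\|\Delta w+(2k+1)\Delta z\|\ge\|\Delta z\|$, and the map $(z,w)\mapsto w+(2k+1)z$ has a Lipschitz inverse on $N_k$. So $N=\bigcup_kN_k$ has Hausdorff dimension at most $2M$.

Let $N^1$ be the part of $N$ with $\|w\|=1$. Since $N$ is a cone in $w$, it contains a bi-Lipschitz copy of $N^1\times[1,2]$. Therefore $\dim_HN^1\le2M-1$.

*Step 3: The set of ties is null.* The functions $p_{\Sigma_i}$ are locally Lipschitz. At almost every $\omega$ where they agree, both are differentiable and their gradients agree. At such a point, take maximizers $z\in\Sigma_1$ and $z'\in\Sigma_2$. Since $\Phi(z,\cdot)$ and $\Phi(z',\cdot)$ touch the respective price functions from below at $\omega$, the first two equations in (8) hold.

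Put $w=D_z\Phi(z,\omega)$. Maximality of $z$ and Taylor's formula give $(z,w)\in N$. Thus $\omega$ belongs to
$$T_0\ \cup\bigcup_{(z,v)\in N^1}T(z,v).$$
The semialgebraic set $\{(z,v,\omega):\omega\in T(z,v)\}$ has finite fibers over $(z,v)$. So the union over $N^1$ is covered by finitely many locally Lipschitz images of subsets of $N^1$. The displayed set therefore has Hausdorff dimension at most $2M-1<L$. Q.E.D.

**Proof of Theorem 1, part 2.** For an index $\iota$ and $R\in\mathbb N$, let $\mathcal N_{\iota,R}$ be the set of environments for which there are non-empty compact sets $\Sigma_i\subset U_i\times\{\|x\|\le R\}$ with
$$|\{\omega\in K:p_{\Sigma_1}=p_{\Sigma_2}\}|\ge\eta.$$
By Projection and (4), $\mathcal N_\iota\subset\bigcup_R\mathcal N_{\iota,R}$.

Each $\mathcal N_{\iota,R}$ is closed. Indeed, along a convergent sequence of its elements we may assume that the sets $\Sigma_i$ converge in the Hausdorff metric. The price functions then converge uniformly on $K$. Their limits agree at every state that lies in infinitely many of the sets of ties, and these states have measure at least $\eta$.

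Each $\mathcal N_{\iota,R}$ also has empty interior. Take $\zeta\in C_c^\infty(\mathbb R^M\times\Omega)$ equal to one on $(U_1\cup U_2)\times K$. Any $(W,G)\in\mathcal E^r$ can be approximated on $\operatorname{supp}\zeta$, together with its derivatives up to any finite order not exceeding $r$, by a polynomial pair $P$. We may take $P$ to satisfy the conclusion of Lemma 3. Then $(1-\zeta)(W,G)+\zeta P$ is an environment arbitrarily close to $(W,G)$. It equals $P$ on $(U_1\cup U_2)\times K$, so it lies outside $\mathcal N_{\iota,R}$. Lemma 2 completes the proof. Q.E.D.

## E Proof of Theorem 1, Part 3

Identify $\mathbb R^L$ with the first $L$ coordinates of $\mathbb R^M$. Let $B_t$ be the closed ball of radius $t$ about the origin in $\mathbb R^L$, and fix $e\in\mathbb R^L$ with $\|e\|=10$. After an affine change of the state, assume $B_{30}\subset\Omega$.

The prior has constant density $2\kappa$ on $B_2$ and $\kappa$ on $2e+B_1$. Let $K$ be the union of these two balls. Put $G_0=\omega-a$, and choose a smooth $W_0$ with
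$$W_0(a,\omega)=\begin{cases}-\|a-\omega\|^2\,\|a-\omega-e\|^2,&\omega\in B_5,\\ -\|a-\omega+e\|^2,&\omega\in2e+B_5.\end{cases}$$
Let $(W,G)$ be $C^2$-close to $(W_0,G_0)$. We write $o(1)$ for quantities that tend to zero uniformly with this distance. All induced actions lie in a fixed ball $A$. Subtracting a function of $\omega$ from $W$ does not change the optimal designs, and we will do this twice.

*Step 1: Revealing signals.* On $B_5$, the map $a_*$ is $C^2$-close to the inclusion, so $W(a_*(\omega),\omega)$ is $C^2$-small. Subtract it from $W$ there. For $\hat\omega\in B_4$ and $\hat z=z(\delta_{\hat\omega})$, the multiplier is $o(1)$ and
$$\Phi(\hat z,\hat\omega)=0,\qquad D_\omega\Phi(\hat z,\hat\omega)=0,\qquad D_z\Phi(\hat z,\hat\omega)=0.\tag{9}$$
The last identity is (1). The second follows by differentiating $\Phi(a_*(\omega),x,\omega)=0$ in $\omega$ with $x$ fixed. We say that $\hat\omega$ is *attached* to $\hat z$.

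*Step 2: Pooling signals.* For $\omega_1\in2e+B_4$, consider the function
$$(z,\omega_0,s)\mapsto s\,\Phi(z,\omega_0)+\Phi(z,\omega_1).$$
In the environment $(W_0,G_0)$, it has a critical point with value zero at $a=\omega_1-e$, $x=0$, $\omega_0=\omega_1-2e$, $s=1$. In the increments $(h,y,k,\sigma)$ of $(a,x,\omega_0,s)$, its quadratic part is
$$-100\|h-k\|^2-\|h\|^2+y^\top(2h-k+\sigma e).$$
This form is non-degenerate. Indeed, where its gradient vanishes, its value is zero and $2h-k+\sigma e=0$. This forces $h=k=0$, then $\sigma=0$, and finally $y=0$.

By the implicit function theorem, the perturbed function has a critical point $(\hat z,\omega_0,s)$ that is a $C^1$ function of $\omega_1$ and is $C^1$-close to the unperturbed one. The critical value has gradient $D_\omega\Phi(\hat z(\omega_1),\omega_1)$, so it is a $C^2$-small function of $\omega_1$. Subtract it from $W$ on $2e+B_4$. This leaves the critical points unchanged and gives
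$$\Phi(\hat z,\omega_i)=0,\quad D_\omega\Phi(\hat z,\omega_i)=0\quad(i=0,1),\qquad sD_z\Phi(\hat z,\omega_0)+D_z\Phi(\hat z,\omega_1)=0.\tag{10}$$
We say that $\omega_0$ and $\omega_1$ are attached to $\hat z$.

*Step 3: A certificate.* We claim that each $a\in A$ has a multiplier $x$ with $\Phi(a,x,\cdot)\le0$ on $K$. Moreover, equality is possible only if $a$ is the action of a point $\hat z$ from Step 1 or Step 2, and only at the states attached to that point.

Fix a small $\rho>0$, and then take the perturbation small relative to $\rho$. If $a$ is at distance at least $\rho$ from $B_2\cup(e+B_2)$, then $W_0(a,\cdot)$ is bounded away from zero on $K$, and $x=0$ works.

Otherwise, choose $\hat z=(\hat a,\hat x)$ so that $\hat a$ and $a$ have the same first $L$ coordinates. Use Step 1 if $a$ is near $B_2$, and Step 2 if $a$ is near $e+B_2$. There is exactly one such $\hat z$, because the first $L$ coordinates of $\hat a$ are a $C^1$-small perturbation of a translation of the parameter, on a ball of radius 4. Then $h=a-\hat a$ is orthogonal to $\mathbb R^L$, and $\|h\|\le\rho+o(1)$.

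In the case of Step 1, put $y=0$. In the case of Step 2, let $y$ be the multiple of $e$ that satisfies $D_z\Phi(\hat z,\omega_1)(h,y)=0$. At $(\hat z,\omega_1)$ we have $D_a\Phi=o(1)$ and $D_x\Phi=-e^\top+o(1)$, so $\|y\|=o(1)\|h\|$. Set $x=\hat x+y=o(1)$.

Suppose that $\omega=\hat\omega+k$, where $\hat\omega$ is attached to $\hat z$ and $\|k\|\le\rho$. By (9) or (10), the function
$$t\mapsto\Phi(\hat a+th,\ \hat x+ty,\ \hat\omega+tk)$$
and its first derivative vanish at $t=0$. The point $(\hat a,\hat\omega)$ is within $o(1)$ of a zero of $W_0$, where the Hessian of $W_0$ in the direction $(h,k)$ is at most $-2\|h-k\|^2$. So on $[0,1]$ the second derivative of the displayed function is at most
$$-2\|h-k\|^2+\big(O(\rho)+o(1)\big)\big(\|h\|^2+\|k\|^2\big).$$
Since $h\perp k$, we get $\Phi(a,x,\omega)<0$ unless $h=k=0$.

If $\omega\in K$ is farther than $\rho$ from all attached states, then $W_0(a,\omega)$ is below a negative constant depending only on $\rho$, and again $\Phi<0$. This proves the claim. By (1), every design pays at most zero.

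*Step 4: The optimum.* Pool each $\omega_1\in2e+B_1$ with $\omega_0(\omega_1)$ in proportions $1:s(\omega_1)$, and recommend $\hat a(\omega_1)$. The $x$-component of the last identity in (10) says that this is obedient. It uses the density
$$\kappa s/|\det D\omega_0|=\kappa(1+o(1))$$
on the set $\omega_0(2e+B_1)\subset B_2$, where $2\kappa$ is available. Reveal the remaining mass. This design pays zero, so it is optimal.

By Step 3, any optimal design must send each $\omega_1\in2e+B_1$ to $\hat a(\omega_1)$. The only other state that can receive this recommendation is $\omega_0(\omega_1)$, and obedience fixes the proportions. An action $\hat a(\omega_1)$ with $\omega_1\notin K$ cannot be used, since $G(\hat a,\omega_0)\ne0$. All remaining mass must receive $a_*(\omega)$.

The optimal design is therefore unique. On the set $\omega_0(2e+B_1)$, which has positive measure, it chooses between two distinct actions with probabilities $1/2+o(1)$. Q.E.D.

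## F Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Let $S\subset(0,1)^L$ be compact and totally disconnected with $|S|>0$, and let $u=(2,0,\dots,0)\in\mathbb R^L$. We first construct a smooth $g:\mathbb R^L\to\mathbb R$ such that

- $g(\omega)-\omega_1$ is bounded and $g(\omega+u)=g(\omega)+2$;
- $g$ is injective on $S$, and $g^{-1}(g(S))\setminus S$ is null.

Choose functions $\phi_n\in C_c^\infty((0,1)^L)$ that take only the values 0 and 1 on $S$ and separate its points. Choose $c_n>0$ with $c_1\le1/3$, $c_{n+1}\le c_n/3$, and $c_n\|\phi_n\|_{C^n}\le2^{-n}$. Then $g_0=\sum_nc_n\phi_n$ is smooth and injective on $S$. The set $g_0(S)\subset[0,1]$ is null, since for each $n$ it is covered by $2^n$ intervals of length $3^{-n}$.

Take bounded, smooth, $u$-periodic functions $b$ and $\phi$ such that $b=g_0-\omega_1$ on $S$, and $\phi\ge0$ vanishes exactly on $S+\mathbb Zu$. Put $g=\omega_1+b+t\phi$. If $\phi(\omega)>0$, then $g(\omega)\in g_0(S)$ only for a null set of $t$. By Fubini's theorem, we can fix $t$ so that this happens only for a null set of such $\omega$. On $S+ju$, the values of $g$ lie in $[2j,2j+1]$. So $g$ has the required properties.

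Now let $\mu_0=\frac12N(0,I)+\frac12N(u,I)$ and
$$G(a,\omega)=(g(\omega),0,\dots,0)^\top-a,\qquad W(a,\omega)=-\big((a_1-g(\omega))^2-1\big)^2.$$
We have $D_aG=-I$, $\|a_*(\omega)\|\le C(1+\|\omega\|)$, and $|W|+\|D_aW\|\le C(1+\|\omega\|^4)(1+\|a\|^2)^2$. So the assumptions of MS hold.

Draw $\zeta\sim N(0,I)$, put $a=(g(\zeta)+1,0,\dots,0)$, and let $\omega$ equal $\zeta$ or $\zeta+u$ with equal probability. This is a design with payoff zero, so it is optimal. Conditional on $\omega$, both values $\pm1$ of $\sigma=g(\omega)-a_1$ have positive probability. The same is then true conditional on $g(\omega)$.

In any optimal design, $\sigma=\pm1$ almost surely, and obedience makes $\sigma$ a fair sign independent of $a$. Hence $\mathbb E e^{isg(\omega)}=\mathbb E e^{isa_1}\cos s$ for all $s$, which determines the law of $a_1$. So the law of $(g(\omega),\sigma)$ is the same in all optimal designs.

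The event $\{g(\omega)\in g(S)\}$ has positive probability, and on it $g(\omega)$ almost surely determines $\omega$. In a pure design, $g(\omega)$ would therefore determine $\sigma$ on this event. This is a contradiction. Q.E.D.

**Proof of Corollary 1.** For part 1, we may assume that $N$ is large, since payoffs are bounded. Take an optimal design. By Theorem 3, $\Sigma$ can be divided into at most $N$ Borel cells of diameter at most $\delta=CN^{-1/M}$. Announce only the cell that contains $z(\mu_a)$.

Fix a cell of positive probability, a point $z'$ in it, and the resulting posterior $\bar\mu$. By (1), $\|\int D_z\Phi(z',\omega)\,d\bar\mu\|\le C\delta$. Lemma 1 and (2) then give
$$\bar W(\bar\mu)\ge\int\Phi(z',\omega)\,d\bar\mu-C\delta^2\ge\int p_\Sigma\,d\bar\mu-C\delta^2.$$
Averaging over cells proves the claim, because $\int p_\Sigma\,d\mu_0$ is the optimal value.

For part 2, let $a_n$ be the given policies and $a^\circ$ the optimal one. By compactness and uniqueness, the laws of $(a_n(\omega),\omega)$ converge weakly to that of $(a^\circ(\omega),\omega)$. For every continuous $f:K\to\mathbb R^M$, we get $\mathbb E\|a_n-f\|\to\mathbb E\|a^\circ-f\|$. Hence $\limsup_n\mathbb E\|a_n-a^\circ\|\le2\,\mathbb E\|a^\circ-f\|$, which can be made arbitrarily small. Q.E.D.

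## References

Arieli, I., Y. Babichenko, R. Smorodinsky, and T. Yamashita (2023). "Optimal Persuasion via Bi-Pooling." *Theoretical Economics* 18, 15–36.

Dworczak, P., and A. Kolotilin (2024). "The Persuasion Duality." *Theoretical Economics* 19.

Federer, H. (1959). "Curvature Measures." *Transactions of the American Mathematical Society* 93.

Hunt, B., T. Sauer, and J. Yorke (1992). "Prevalence: A Translation-Invariant 'Almost Every' on Infinite-Dimensional Spaces." *Bulletin of the American Mathematical Society* 27.

Kamenica, E., and M. Gentzkow (2011). "Bayesian Persuasion." *American Economic Review* 101.

Kolmogorov, A., and V. Tikhomirov (1959). "ε-Entropy and ε-Capacity of Sets in Function Spaces." *Uspekhi Matematicheskikh Nauk* 14.

Kolotilin, A., R. Corrao, and A. Wolitzky (2025). "Persuasion and Matching: Optimal Productive Transport." *Journal of Political Economy* 133.

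Kramkov, D., and M. Sîrbu (2024). "Backward Martingale Transport Maps and Equilibrium with Insider." arXiv:2304.08290.

Kramkov, D., and Y. Xu (2022). "An Optimal Transport Problem with Backward Martingale Constraints Motivated by Insider Trading." *Annals of Applied Probability* 32.

Malamud, S., and A. Schrimpf (2021). "Persuasion by Dimension Reduction." arXiv:2110.08884.

McCann, R., B. Pass, and M. Warren (2012). "Rectifiability of Optimal Transportation Plans." *Canadian Journal of Mathematics* 64.

McCann, R., and L. Rifford (2016). "The Intrinsic Dynamics of Optimal Transport." *Journal de l'École polytechnique – Mathématiques* 3.

Minty, G. (1962). "Monotone (Nonlinear) Operators in Hilbert Space." *Duke Mathematical Journal* 29.

Rayo, L., and I. Segal (2010). "Optimal Information Disclosure." *Journal of Political Economy* 118.

Smolin, A., and T. Yamashita (2022). "Information Design in Concave Games." *Proceedings of the 23rd ACM Conference on Economics and Computation.*

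van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

Wang, X. (2026). "Convex Order and Moment Persuasion." arXiv:2609.13696.

Zeng, Y. (2023). "Derandomization of Persuasion Mechanisms." *Journal of Economic Theory* 212.
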